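# Partial Commitment Can Almost Match Full Commitment in Repeated Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts a price to the same buyer in each of $n$ undiscounted rounds. The buyer's private value is drawn once from a known atomless distribution with bounded support. The seller's only commitment is never to raise the price after a purchase. For uniform values, Devanur, Peres and Sivan showed that the pure strategy threshold equilibrium earns about $\sqrt{n/2}$, against $n/4$ under full commitment.

We show that the order $\sqrt n$ is the worst case. For every distribution as above, all Perfect Bayesian Equilibria earn the same revenue, which is at least $\sqrt{2n/\pi}-1$ times the single round monopoly revenue. The revenue can also be far larger. After a suitable change to an arbitrarily small lower tail of the distribution, every equilibrium earns a $1-o(1)$ fraction of the full commitment revenue along infinitely many horizons. Along other horizons the fraction tends to zero. This oscillation is generic in the weak topology.

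## 1 Introduction

A seller who meets the same buyer many times is tempted to respond to each decision the buyer makes. A guarantee against price increases makes it safe for the buyer to accept an offer. It does not stop him from rejecting in the hope of a discount. This paper asks how much revenue such a guarantee secures.

**The question we study.** We work in the following game of Devanur, Peres and Sivan [DPS].

**Definition 1.** In the *$n$ rounds partial commitment game*, the buyer privately draws a value $x$ from a known distribution $F$. In each round the seller posts a price $p\ge0$ for a perishable item that costs her nothing. If the buyer accepts, he gains $x-p$, she gains $p$, and all later prices must be at most $p$. Payoffs are summed without discounting.

Throughout, the game is played with atomless distributions whose support is normalized to lie in $[0,1]$.

**The revenue benchmark.** Let $M(F)=\max_p p\Pr[x\ge p]$ be the single round monopoly revenue. Full commitment earns $nM(F)$, and no Perfect Bayesian Equilibrium (PBE) earns more [BB84, DPS]. Theorem 3 of [DPS] shows that for $U[0,1]$ the pure strategy threshold PBE is unique on the equilibrium path and earns $(1+o(1))\sqrt{n/2}$. The proof uses the scale invariance of the uniform distribution. It leaves open the revenue of general distributions and of other equilibria.

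**Our results.**

**1. All equilibria earn the same revenue.** For every $F$ and $n$, a PBE exists and every PBE has the same revenue $\mathrm{Rev}_n(F)$ (Theorem 1). We allow mixed strategies, non-threshold strategies and arbitrary beliefs after unexpected responses.

**2. Order $\sqrt n$ is the worst case.** For every $F$ and $n$,
$$\mathrm{Rev}_n(F)\ \ge\ \big(\sqrt{2n/\pi}-1\big)M(F)$$
(Theorem 2). So the uniform distribution is, up to a constant factor, the least favorable to partial commitment.

**3. The full commitment revenue can be approached.** This is our main result (Theorem 3). Fix $F$ and $\varepsilon>0$, and allow changes only to the lowest $\varepsilon$ fraction of values.

- For every sufficiently large $n$, some such change $G$ has $\mathrm{Rev}_n(G)\ge(1-\varepsilon)nM(G)$.
- There is a single such change $G$ for which $\mathrm{Rev}_n(G)/(nM(G))$ has limit superior $1$ and limit inferior $0$.

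For example, some distribution with a continuous positive density on $(0,1]$ agrees with $U[0,1]$ on $[\varepsilon,1]$ and earns $(1-o(1))n/4$ in every PBE along infinitely many horizons. We do not obtain a fixed distribution with lowest value $0$ for which the ratio converges to $1$. The horizons that our proof needs are very large.

### 1.1 Related work

**Repeated sales.** The closest work is [DPS]. Hart and Tirole [HT88] and Schmidt [Sch93] study the game without commitment for discrete distributions. Later papers add competing buyers [ILPT17] or naive buyers [PPT25]. We keep a single, fully rational buyer.

**Durable goods and the Coase conjecture.** In equilibrium a purchase fixes the price, so our seller in effect sells a durable good whose value is proportional to the time left. Coase [Coa72] conjectured that a durable goods seller who makes frequent offers loses her market power. The scale invariant cases are analyzed in [Sto81, Bul82, ST83].

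For general demand and an infinite horizon, the conjecture is proved under regularity conditions in the gap case and for stationary equilibria [FLT85, GSW86]. Section 3 adapts three ideas from these papers: the lowest type earns no surplus, revenue obeys a recursion in the remaining mass of types, and the seller may randomize after her own deviations.

**Other sources of high revenue.** Ausubel and Deneckere [AD89] obtain nearly the monopoly profit over an infinite horizon when there is no gap. Their seller sells slowly, and a deviation is punished by a switch to a worse equilibrium. Our seller also sells slowly, but her revenue is determined by backward induction.

A deadline helps the seller when the good still has value at the deadline [GR98, FS13]. In our game that value falls to zero. Finite horizons with finitely many buyers of known values are studied in [BSV14].

**Organization.** Section 2 defines PBE and a revenue recursion. Sections 3, 4 and 5 prove the three results in order. Section 6 lists open problems.

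## 2 Preliminaries

**Types and caps.** The set of types is the smallest closed interval $[\ell,h]$ containing the support of $F$. The *cap* $c$ is the lowest price accepted so far, with $c=\infty$ before the first purchase. The index $k$ counts the remaining rounds, and an offer $p$ has *total price* $kp$.

**Perfect Bayesian Equilibrium.** Strategies are measurable and may be randomized. The seller's belief is a probability measure on $[\ell,h]$, initially $F$. Her own offers do not change it. It follows Bayes' rule after a response that has positive probability under the current belief, and it is unrestricted after other responses. In a PBE, the seller and every buyer type play optimally after every history.

**Profiles.** A *profile* is a bounded, nondecreasing, right-continuous function $v:[0,\infty)\to[0,\infty)$. The profile of a distribution $F$ on $[0,1]$ is $v(s)=\inf\{x:F(x)>s\}$ for $s<1$, and $v(s)=1$ for $s\ge1$.

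The distribution is atomless exactly when $v$ is strictly increasing on $[0,1)$. Weak convergence of distributions is equivalent to $L^1$ convergence of their profiles. We write $F_q$ for $F$ conditioned on its lowest $q$ fraction of values, and $F_0$ for the point mass at $\ell=v(0)$.

**The revenue recursion.** A prime denotes the right derivative, $f(q-)$ denotes a left limit, and $y_+=\max(y,0)$. For any profile, put $R_0=0$ and
$$
\begin{gathered}
P_k(s)=R_{k-1}'(s)+v(s),\qquad \Lambda_{k,s}(q)=R_{k-1}(s)+(q-s)P_k(s),\\
R_k(q)=\max_{0\le s\le q}\Lambda_{k,s}(q).
\end{gathered}\tag{1}
$$
Here $q$ is the mass of types who have not bought, and $P_k(s)$ will be the highest total price that quantile $s$ accepts. The function $R_k$ on $[0,a]$ depends only on $R_{k-1}$ on $[0,a]$ and $v$ on $[0,a)$. For the profile of a distribution, $R_1(1)=M(F)$.

**Lemma 1.** *For every profile and every $k\ge1$:*

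*(a) The maximum in (1) is attained, and $R_k=\sup_{s\ge0}\Lambda_{k,s}$. The function $R_k$ is convex, $R_k(0)=0$, and $kv(0)\le R_k'(q)\le kv(q)$.*

*(b) $\Lambda_{k,s}(q)\le R_{k-1}(q)+(q-s)v(s)$ for all $s,q$. Hence $0\le R_k(1)-R_{k-1}(1)\le R_1(1)$.*

*(c) If $q>0$ and $v(q-)>0$, then $R_k(q)>R_{k-1}(q)$. Each of $R_k'(q-)$ and $R_k'(q)$ then equals $P_k(s)$ for some maximizer $s<q$.*

*(d) If uniformly bounded profiles converge to $v$ at its continuity points, their functions $R_k$ converge locally uniformly to that of $v$.*

*Proof.* We use induction on $k$. The function $P_k$ is nondecreasing and right-continuous, hence upper semicontinuous. So the maximum is attained.

Convexity of $R_{k-1}$ gives the first inequality in (b). The rest of (b) follows because $\Lambda_{k,q}(q)=R_{k-1}(q)$. It also follows that allowing $s>q$ does not change the maximum. Thus $R_k$ is an upper envelope of lines with slopes at least $kv(0)$. A maximizing line at $q'$ has slope at most $kv(q')$, and letting $q'\downarrow q$ completes (a).

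For (c), if $s$ is slightly below $q$, then
$$\Lambda_{k,s}(q)-R_{k-1}(q)\ge(q-s)\big(v(s)+R'_{k-1}(s)-R'_{k-1}(q-)\big)>0.$$
Now let $q_j\to q$ from one side, with maximizers $s_j\to s$ along a subsequence. The slopes $P_k(s_j)$ tend to the corresponding one-sided derivative $P$, and $R_k(q)=R_{k-1}(s)+(q-s)P$. Hence $s<q$. Semicontinuity gives $P\le P_k(s)$, and maximality gives equality.

For (d), derivatives of convergent convex functions converge wherever the limit is differentiable. So the approximating functions $P_k^{(j)}$ converge to $P_k$ outside a countable set. By monotonicity, $\limsup P_k^{(j)}(s_j)\le P_k(s)$ whenever $s_j\to s$. This gives $\limsup R_k^{(j)}(q)\le R_k(q)$.

For the matching lower bound, use in (a) a point of convergence just to the right of a maximizer. The common Lipschitz bound makes the convergence locally uniform. ∎

## 3 All equilibria earn the same revenue

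Fix a PBE and a history at which the seller moves with $k$ rounds left. Let $U(x)$ be the continuation utility of type $x$. After an offer $p$, let $U^{\rm acc}(x)$ and $U^{\rm rej}(x)$ be his utilities from accepting and from rejecting, followed by optimal play.

These are suprema of affine functions of $x$, with slopes in $[0,k]$ and $[0,k-1]$ respectively. Also $U^{\rm acc}(x)\ge k(x-p)$ and $U^{\rm rej}(x)\ge0$.

**Lemma 2.** *Let $c$ be the cap and $a$ the lowest point in the support of the belief.*

*(a) $U(a)=k(a-c)_+$. If $c\le a$, the seller's continuation revenue is $kc$.*

*(b) Suppose an offer $p\le c$ is accepted with positive probability, and let $z$ be the lowest point in the support of the resulting belief. Then $z\ge p$, and acceptance yields revenue $kp$. Each type $x\ge z$ obtains $k(x-p)$, and each $x>z$ strictly prefers to accept.*

*Proof.* Part (a) is trivial for $k=0$. Assume it for $k-1$.

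For (b), continuity gives $U^{\rm acc}(z)\ge U^{\rm rej}(z)\ge0$. By induction, $U^{\rm acc}(z)=z-p+(k-1)(z-p)_+$. Hence $z\ge p$ and $U^{\rm acc}(z)=k(z-p)$, and by induction the revenue is $kp$. The slope bounds give $U^{\rm acc}(x)=k(x-p)>U^{\rm rej}(x)$ for $x>z$.

For (a), consider an offer $p<\min(a,c)$. Suppose it is rejected with positive probability, and let $z'\ge a$ be the lowest point in the support after rejection. Then
$$k(z'-p)\le U^{\rm rej}(z')=(k-1)(z'-c)_+<k(z'-p),$$
a contradiction. So the offer earns exactly $kp$.

The seller therefore earns at least $k\min(a,c)$, and almost surely offers at least $\min(a,c)$. If $c\le a$, she earns exactly $kc$.

After an offer $p\ge\min(a,c)$, the point $a$ is the lowest point in the support following some response of positive probability. By continuity, that response is optimal for type $a$. It yields $k(a-p)$ or $(k-1)(a-c)_+$, and both are at most $k(a-c)_+$. Finally, type $a$ can guarantee $k(a-c)_+$. ∎

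**Theorem 1.** *For every atomless $F$ on $[0,1]$ and every $n$, the partial commitment game has a PBE. Every PBE earns $\mathrm{Rev}_n(F)=R_n(1)$.*

*Proof.* **Uniqueness of revenue.** We prove the following by induction on $k$, the case $k=0$ being trivial. At a history with no purchase, $k$ rounds left and belief $F_q$ with $q>0$, the seller earns $R_k(q)/q$. Moreover, for some $w\in[R_k'(q-),R_k'(q)]$,
$$U(x)=kx-w\qquad\text{for all types }x\ge v(q-).\tag{2}$$

Consider any offer, with total price $P$. By Lemma 2(b), there is $s\in[0,q]$ such that the quantiles below $s$ reject and those above $s$ accept, up to a null set. We claim that
$$P\ge P_k(s-)\ \text{ if }s>0,\qquad P\le P_k(s)\ \text{ if }s<q.\tag{3}$$

If $s>0$, induction gives $U^{\rm rej}(x)=(k-1)x-w'$ for $x\ge v(s-)$, where $w'\in[R'_{k-1}(s-),R'_{k-1}(s)]$. Type $v(s-)$ weakly prefers to reject, so $P\ge v(s-)+w'$. If also $s<q$, then type $v(s)$ weakly prefers to accept and obtains $kv(s)-P$. So $P\le v(s)+w'$. If $s=0$, Lemma 2(b) gives $P\le kv(0)=P_k(0)$. This proves (3).

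The revenue of the offer, multiplied by $q$, is $(q-s)P+R_{k-1}(s)$. By (3) this is at most $R_k(q)$.

Conversely, let $s^*$ be a maximizer in (1). By Lemma 1(c), $s^*<q$ and $P_k(s^*)>0$. Let $P\uparrow P_k(s^*)$. Since $P_k$ is strictly increasing on $[0,1)$, (3) forces $s\to s^*$. Hence the equilibrium revenue is $R_k(q)/q$.

It follows that almost every equilibrium offer has $P=P_k(s)$ for a maximizer $s<q$. Such a $P$ is a subgradient of $R_k$ at $q$. By Lemma 2(b), every type $x\ge v(q-)$ then obtains $kx-P$. Averaging over offers gives (2).

**Existence.** After a purchase, the seller always offers $\min(c,h)$, and the buyer accepts exactly the prices up to his value. From the first purchase on, a response of probability zero leads to the point mass belief at $h$.

These strategies are optimal whenever the belief is supported on $[\min(c,h),h]$, and updating preserves this property. It will hold at the first purchase, because no type will accept a first price above his value. In particular, a first purchase at $p$ yields $k(x-p)$ if $x\ge p$, and negative utility otherwise.

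Before a purchase we use states $(k,q,w)$ with belief $F_q$. Here $w\in[R_k'(q-),R_k'(q)]$ if $q>0$, and $w=k\ell$ if $q=0$. Play starts at $(n,1,R_n'(1))$. If $q>0$, the seller mixes between the total prices $R_k'(q-)$ and $R_k'(q)$ with mean $w$. If $q=0$, her total price is $k\ell$.

Given any total price $P$, let $s$ be the least point of $[0,q]$ with $P_k(s)\ge P$, or $s=q$ if there is none. Put
$$w'=\begin{cases}\min\{R'_{k-1}(s),\,P-v(s-)\}&\text{if }s>0,\\ (k-1)\ell&\text{if }s=0,\end{cases}\qquad \tau=P-w'.$$
The buyer accepts if and only if $x\ge\tau$. Rejection leads to the state $(k-1,s,w')$.

By construction (3) holds. Hence the new state is admissible, $\tau\ge v(s-)$ if $s>0$, and $\tau\le v(s)$ if $s<q$. So beliefs obey Bayes' rule.

We check optimality by induction on $k$, together with (2), which for $q=0$ is asserted for all types.

- *The buyer.* If $s=0$ or $x\ge v(s-)$, rejection yields $(k-1)x-w'\ge0$, so the threshold $\tau$ is optimal. If $x<v(s-)$, the slope bound gives $U^{\rm rej}(x)\ge(k-1)x-w'>kx-P$, so rejection is optimal.
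- *The seller, when $q>0$.* By (3), no offer earns more than $R_k(q)/q$. By Lemma 1(c), her prescribed offers attain this value and have $s<q$. All types $x\ge v(q-)$ accept them, which gives (2).
- *The seller, when $q=0$.* An offer $p\le\ell$ earns $kp$, and a higher offer earns $(k-1)\ell$. So the price $\ell$ is optimal. All types accept it, which gives (2). ∎

**Remark 1.** For $U[0,1]$ and $q\le1$, (1) gives $R_k(q)=r_kq^2$ with $r_k=(1+2r_{k-1})^2/(4(1+r_{k-1}))$. This is the recursion of [DPS], so their revenue $(1+o(1))\sqrt{n/2}$ holds in every PBE. They also state that a pure strategy threshold PBE exists for every atomless distribution. We have not used that statement.

## 4 A revenue guarantee for every distribution

We use the following identity of Kac [Kac54]; see also [Spi56]. If $Y_0=0,Y_1,Y_2,\dots$ are the partial sums of i.i.d. integrable random variables, then
$$\mathbf E\max_{0\le j\le n}Y_j=\sum_{j=1}^n\frac{\mathbf E(Y_j)_+}{j}.$$

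**Theorem 2.** *For every atomless $F$ on $[0,1]$ and every $n$,*
$$\mathrm{Rev}_n(F)\ \ge\ M(F)\sum_{j=1}^n\frac{e^{-j}j^j}{j!}\ \ge\ \big(\sqrt{2n/\pi}-1\big)M(F).$$

*Proof.* Choose $q^*$ with $(1-q^*)v(q^*)=M(F)$. For $t\in[0,1]$, put $\phi_k(t)=R_k(q^*+(1-q^*)t)/M(F)$. Since $v\ge v(q^*)$ to the right of $q^*$, (1) gives
$$\phi_{k+1}(t')\ge\phi_k(t)+(t'-t)(\phi_k'(t)+1)\qquad\text{for }t'\ge t.\tag{4}$$
For real $y$, define the concave function
$$\psi_k(y)=\min_{0\le t\le1}\{\phi_k(t)+y(1-t)\}.$$
Then $\psi_k\le\phi_k(1)$, and $\psi_k(y)=\psi_k(0)+y$ for $y\le0$.

Let $t$ attain the minimum. We claim that $\phi_{k+1}(t')\ge\phi_k(t)+(y+1)(t'-t)$ for all $t'\in[0,1]$. For $t'\le t$, this follows from $\phi_{k+1}\ge\phi_k$ and minimality. For $t'>t$, it follows from (4) and $\phi_k'(t)\ge y$.

Wherever $\psi_k$ is differentiable, $\psi_k'(y)=1-t$. The claim therefore gives $\psi_{k+1}(y+1)\ge\psi_k(y)+\psi_k'(y)$ almost everywhere. Let $\xi$ be exponential with mean $1$. Integration by parts yields
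$$\mathbf E\,\psi_{k+1}(y+1-\xi)\ge\int_0^\infty(\psi_k+\psi_k')(y-z)e^{-z}\,dz=\psi_k(y).$$

Now take independent copies $\xi_1,\xi_2,\dots$ and consider Lindley's reflected walk $Z_0=0$, $Z_{k+1}=(Z_k+1-\xi_{k+1})_+$. The steps $1-\xi$ have mean zero, so taking the positive part adds $\mathbf EZ_{k+1}-\mathbf EZ_k$ in expectation. Since $\psi_{k+1}$ has slope $1$ on the negative axis,
$$\mathbf E\psi_{k+1}(Z_{k+1})\ge\mathbf E\psi_k(Z_k)+\mathbf EZ_{k+1}-\mathbf EZ_k .$$
Summing gives $\phi_n(1)\ge\mathbf EZ_n$.

Reversing the order of the steps shows that $Z_n$ has the law of $\max_{0\le j\le n}(j-\Gamma_j)$, where $\Gamma_j=\xi_1+\dots+\xi_j$. Also
$$\mathbf E(j-\Gamma_j)_+=j\Pr[\Gamma_j\le j]-j\Pr[\Gamma_{j+1}\le j]=j\,e^{-j}j^j/j!.$$
Kac's identity gives the first inequality of the theorem.

By Stirling's bound, the $j$th term is at least $(2\pi j)^{-1/2}(1-\frac1{12j})$. The sum is therefore at least $(2\sqrt n-9/4)/\sqrt{2\pi}\ge\sqrt{2n/\pi}-1$. ∎

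## 5 Approaching the full commitment revenue

The proof rests on a large kink in $R_k$. At such a kink the seller is indifferent between a deep price cut and a sale to a thin slice of types at a high price. The slice pays in all $k$ remaining rounds, so a width of order $1/k$ is enough. She therefore keeps the price high for most of the game.

We show that a large kink persists, that a small lower tail can create one, and that it can be placed at the monopoly price. The intermediate profiles have atoms, so we work with (1) and return to the game at the end.

### 5.1 Barriers

Fix a profile with $\ell=v(0)>0$, and a number $H>\ell$ with $v\le H$.

**Definition 2.** A point $a>0$ is a *barrier at horizon $k$* if

- $R_{k+1}(q)=R_k(q)+\ell q$ for all $q\in[0,a]$, and
- its *height* $R_k'(a)-R_k'(a-)$ is at least $H$.

**Lemma 3.** *Each horizon has at most one barrier. If horizon $k_0$ has one, then so does every $k\ge k_0$. The positions $a_k$ and heights $J_k$ satisfy*
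$$\frac{\ell a_k}{(k+1)H}\le a_{k+1}-a_k\le\frac{\ell a_k}{J_k},\qquad R'_{k+1}(a_{k+1})\ge R_k'(a_k)+v(a_k),\tag{5}$$
$$J_{k+1}\ge J_k,\qquad J_k\ge J_{k_0}-H+(k-k_0)\Big(v(a_{k_0})-\ell-\frac{H^2}{J_{k_0}}\Big).\tag{6}$$
*In particular, $a_k\to\infty$.*

*Proof.* Let $a$ be a barrier at horizon $k$, with height $J$.

**Slopes below a barrier.** Let $0<q<a$. By Lemma 1(c), some maximizer $s$ satisfies $R_k'(q)+\ell=R'_{k+1}(q)=R_k'(s)+v(s)$. By Lemma 1(b), $\ell q\le(q-s)H$. Therefore
$$R_k'(q)\le R_k'\big((1-\ell/H)q\big)+H-\ell.\tag{7}$$
So no point below $a$ is a barrier, which proves uniqueness.

**The next barrier.** Put $E^-=\sup_{s<a}\Lambda_{k+1,s}$ and $E^+=\sup_{s\ge a}\Lambda_{k+1,s}$. The slopes of $E^-$ lie in $[0,\,R_k'(a-)+v(a)]$. Those of $E^+$ lie in $[R_k'(a)+v(a),\,(k+1)H]$. Lemma 1(b) gives $E^+(a)=R_k(a)$, and hence $E^-(a)=R_k(a)+\ell a$.

The two envelopes thus cross at a unique point $a'>a$. The function $R_{k+1}$ equals $E^-$ to the left of $a'$ and $E^+$ to its right. The slope bounds give (5) with $a_{k+1}=a'$. They also show that $R'_{k+1}$ jumps by at least $J$ at $a'$.

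Now let $q\le a'$. For $s<a$ we have $\Lambda_{k+2,s}(q)=\Lambda_{k+1,s}(q)+\ell q$, so the supremum over these $s$ is $R_{k+1}(q)+\ell q$. For $a\le s\le q$, Lemma 1(b) and $J\ge H$ give
$$\Lambda_{k+2,s}(q)\le R_{k+1}(q)+(a'-a)H\le R_{k+1}(q)+\ell q.$$
So $a'$ is a barrier at horizon $k+1$.

**Growth of the height.** Put $t=k-k_0$. By (5), $\log(a_k/a_{k_0})\le t\ell/J_{k_0}$. Starting from any $q<a_k$, at most $1+tH/J_{k_0}$ applications of (7) reach a point below $a_{k_0}$. On $[0,a_{k_0}]$ we have $R_k(q)=R_{k_0}(q)+t\ell q$. Hence
$$R_k'(a_k-)\le R'_{k_0}(a_{k_0}-)+t\ell+H+tH^2/J_{k_0}.$$
By (5), $R_k'(a_k)\ge R'_{k_0}(a_{k_0})+t\,v(a_{k_0})$. Subtracting proves (6). Finally, (5) gives $a_k\to\infty$, because the harmonic series diverges. ∎

### 5.2 Creating a barrier with three values

Fix $T=100$ and $\theta=2^{-T}$. For an integer $N$, put $y_i=(\theta/(1+\theta))^{N-i}$ for $0\le i\le N$. For $W\ge4$, define the profile
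$$g(s)=\begin{cases}1&\text{if }0\le s<y_0,\\ 1+\theta&\text{if }y_0\le s<1,\\ W&\text{if }s\ge1.\end{cases}$$
The middle value causes a small disturbance near horizon $N$. The recursion amplifies it until two kinks merge.

**Lemma 4.** *There is an $N$ such that, for all sufficiently large $W$, the profile $g$ has barriers of arbitrarily large height at points $a\ge1$. Here $\ell=1$ and $H=W$.*

*Proof.* **Step 1: a finite recursion.** Suppose that on some interval $R_{k-1}$ equals an affine function $\lambda$ and $g$ is constant. For $s$ in that interval, $\Lambda_{k,s}(q)=\lambda(q)+(q-s)g(s)$. So only the left endpoint of the interval matters in (1).

Since $(1+\theta)y_m=\theta y_{m+1}$, induction gives
$$R_k(q)=kq+\theta\sum_{i=1}^{\min(k,N)}(q-y_i)_+\qquad(q\le1).$$
Indeed, $s=0$ gives the line $kq$. For $0\le m<\min(k,N)$, the point $s=y_m$ gives the line $kq+\theta\sum_{i=1}^{m+1}(q-y_i)$. For $q\ge1$, the best of these lines is $\rho_k+\sigma_k(q-1)$, where
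$$\rho_k=k+\theta\sum_{i=1}^{\min(k,N)}(1-y_i),\qquad \sigma_k=k+\theta\min(k,N).$$

By induction, $R_k$ is piecewise linear on $[1,\infty)$. Its slopes are among
$$S_i(k)=\sigma_i+(k-i)W\qquad(0\le i\le k),$$
and its final slope is $S_0(k)$. These numbers decrease with $i$.

Let $b_i(k)=\min_{q\ge1}\{R_k(q)-S_i(k)(q-1)\}$. This is the value at $1$ of the supporting line of slope $S_i(k)$. We have $b_i(k)\le b_k(k)=\rho_k$. The line first touches $R_k$ at $1+x_i(k)$, where $x_k(k)=0$ and
$$x_i(k)=\frac{b_{i+1}(k)-b_i(k)}{W-(\sigma_{i+1}-\sigma_i)}\qquad(i<k).$$

On $[1,\infty)$, the function $R_{k+1}$ is therefore the maximum of lines with slopes $S_i(k+1)$ whose values at $1$ are
$$\tilde b_i(k+1)=b_i(k)-Wx_i(k)\quad(i\le k),\qquad \tilde b_{k+1}(k+1)=\rho_{k+1}.\tag{8}$$
Supporting lines that touch $R_k$ at only one point do no harm here. The new line is below $R_k$ to the left of that point. To the right, it is below the line that (1) generates from the same point.

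The flattest line in (8) is the highest at $1$, so the restriction to $q\ge1$ does not affect the supporting lines. By convex duality, $b_\cdot(k+1)$ is the least concave majorant of $\tilde b_\cdot(k+1)$, viewed as a function of the slope $S_i(k+1)$.

**Step 2: a steady solution.** Put $\gamma=W/(W-1)$ and
$$R_k^*(q)=kq+\theta\sum_{i=1}^N(q-y_i)_++(W-1)\sum_{m\ge1}(q-\gamma^m)_+.$$
The left endpoint computation, now with $W\gamma^m=(W-1)\gamma^{m+1}$, shows that (1) maps $R_k^*$ to $R^*_{k+1}$. Let $\rho_k^*=R_k^*(1)$ and
$$b_i^*(k)=\rho_k^*-(W-1)\sum_{m=1}^{k-i}(\gamma^m-1).$$
For $N\le i\le k$, the line with slope $S_i(k)$ and value $b_i^*(k)$ at $1$ is the piece of $R_k^*$ on $[\gamma^{k-i},\gamma^{k-i+1}]$. On these indices, (8) maps $b^*(k)$ to $b^*(k+1)$.

We claim that it suffices to prove
$$b_i(k)\ne b_i^*(k)\quad\text{for some }k\ge i\ge N+1.\tag{9}$$
Take the least such $k$, and then the largest such index $f$. By minimality of $k$, we have $\tilde b_f(k)=b_f^*(k)<b_f(k)$. So $f<k$, and the concave majorant is linear across $f$. This means that $x_{f-1}(k)=x_f(k)$.

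At $a=1+x_f(k)$, the slope of $R_k$ thus jumps by at least $S_{f-1}(k)-S_{f+1}(k)=2(W-1)$. The lines with index above $f$ agree with those of $R_k^*$, and $a<\gamma^{k-f}$. Hence $R_k=R_k^*$ on $[0,a]$. Consequently $R_{k+1}(q)=R_k(q)+q$ there.

So $a\ge1$ is a barrier of height at least $2(W-1)$. Since $W-1-W^2/(2W-2)>0$, the later heights tend to infinity by (6). This proves the claim.

**Step 3: the limit $W\to\infty$.** After an affine change of variable, the concave majorant is taken over the nodes $i-\sigma_i/W$. It depends continuously on the nodes and the values. So, for fixed $N,i,k$, the numbers $b_i(k)$ and $b_i^*(k)$ converge as $W\to\infty$.

It is enough to prove (9) for the limits, which we denote by the same letters from now on. In the limit, $b_\cdot(k)$ is the least concave majorant of $\tilde b_\cdot(k)$ on $\{0,\dots,k\}$, and
$$\tilde b_i(k+1)=2b_i(k)-b_{i+1}(k)\ \ (i<k),\qquad \tilde b_k(k+1)=\rho_k,\qquad b_i^*(k)=\rho_k^*-\binom{k-i+1}2 .$$

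Put $c_i(k)=b_i(k)-\tilde b_i(k)\ge0$, $\beta_i(k)=b_i(k)-b_i^*(k)$ and $e_k=\rho_k^*-\rho_k$. Then
$$
\begin{gathered}
\beta_k(k)=-e_k,\qquad \beta_k(k+1)=-e_k+c_k(k+1),\\
\beta_i(k+1)=2\beta_i(k)-\beta_{i+1}(k)+c_i(k+1)\qquad(i<k).
\end{gathered}\tag{10}
$$
Also $0\le e_k\le\theta(N-k)_+$, $e_{N-1}=0$ and $e_{N-2}=\theta/(1+\theta)\ge\theta/2$.

Suppose that (9) fails, so that $\beta_i(k)=0$ whenever $i\ge N+1$. Since $b$ is concave, the second differences of $\beta$ in $i$ are at most $1$. Hence
$$\beta_{N+1-d}(k)\le d(d+1)/2\qquad(k\ge N+2,\ 1\le d\le N+1).\tag{11}$$
We will contradict (11) when $N$ is large.

**Step 4: the corrections near index $N$ are small.** Let $\mu=5/3$ and
$$B_k=\sum_{i=0}^k3^{i-N}\beta_i(k),\qquad C_k=\sum_{i=0}^k3^{i-N}c_i(k).$$
Summing (10) gives $B_0=-3^{-N}e_0$ and
$$B_k=\mu B_{k-1}+C_k+3^{-N-1}\beta_0(k-1)+3^{k-1-N}e_{k-1}-3^{k-N}e_k.$$
Drop the nonnegative term containing $e_{k-1}$, multiply by $\mu^{N-k}$, and sum:
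$$\sum_{k=1}^{N+2T}\mu^{N-k}C_k\le\mu^{-2T}B_{N+2T}+\sum_{k=0}^N\Big(\frac59\Big)^{N-k}e_k-3^{-N-1}\sum_{k=1}^{N+2T}\mu^{N-k}\beta_0(k-1).$$

By (11), $B_{N+2T}\le27/8$, so the first term on the right is at most $\theta$. The second is at most $\theta\sum_{j\ge1}j(5/9)^j<3\theta$.

For the third, note that $b_0(0)=b_0(1)=0$ and $b_0(k+1)\ge2b_0(k)-\rho_k\ge2b_0(k)-2k$. Thus $b_0(k)\ge-2^{k+1}$. Since $b_0^*(k)\le k+N$, we get $\beta_0(k)\ge-3\cdot2^k-N$. The third term, including its sign, is therefore at most $O\big((2/3)^N+N(5/9)^N\big)$. Fix $N\ge5$ so large that this bound is at most $\theta$.

The left side is then at most $5\theta$, and all its terms are nonnegative. Hence
$$c_i(k)\le\delta:=5\theta\cdot3^4\mu^{T+1}=675\,(5/6)^T<\tfrac1{64}\qquad(i\ge N-4,\ k\le N+T+1).\tag{12}$$

**Step 5: the corrections near index $N$ vanish.** Define
$$L_i(k)=2b_i(k)-b_{i-1}(k)-b_{i+1}(k)\ge0\quad(1\le i<k),\qquad L_k(k)=b_k(k)-b_{k-1}(k).$$
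The least concave majorant is linear across any point that it raises. So $c_i(k)>0$ implies $L_i(k)=0$. For $1\le i<k$, the recursion gives
$$0\le L_i(k+1)\le2L_i(k)-L_{i+1}(k)+2c_i(k+1).\tag{13}$$

Let $N-3\le k\le N+T$, and put $j=\min(k,N+2)$. If $k\ge N+2$, then $L_j(k)=1$, because (9) fails. Otherwise $L_j(k)=\rho_k-\rho_{k-1}-c_{k-1}(k)\ge1-\delta$.

By (12) and (13), $L_i(k)\ge L_{i+1}(k)/2-\delta$ for $N-3\le i<j$. There are at most five such steps, so $L_i(k)\ge1/32-2\delta>0$ for $N-3\le i\le j$. Therefore $c_i(k)=0$ whenever $N-3\le i\le N$ and $i\le k\le N+T$.

**Step 6: the contradiction.** On these indices (10) can now be solved exactly. It gives $\beta_N(k)=\beta_{N-1}(k)=0$. By induction on $t$, for $-1\le t\le T$,
$$\beta_{N-2}(N+t)=-2^{t+1}e_{N-2},\qquad \beta_{N-3}(N+t)=2^t\big((t+3)e_{N-2}-4e_{N-3}\big).$$
Since $2^T\theta=1$, we obtain $\beta_{N-3}(N+T)\ge(T+3)/2-8>10$. This contradicts (11) with $d=4$. So (9) holds. ∎

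### 5.3 Placing the barrier at the monopoly price

An *$\eta$-modification* of a distribution on $[0,1]$ is a distribution with the same profile on $[\eta,\infty)$. We use the same term for the profiles. Such a change has size at most $\eta$, both in total variation and in the $L^1$ distance between profiles.

**Lemma 5.** *Let $v$ be the profile of a distribution on $[0,1]$. Let $0<\eta<1$ satisfy $v(\eta)>0$, and let $A\ge1$. Let $\bar M$ be the supremum of the monopoly revenue over all $\eta$-modifications of $v$. For every sufficiently large $m$, there is an $\eta$-modification for which*
$$R_n(1)\ge(n-m)(\bar M-2\eta)\quad\text{for }m\le n\le Am,\qquad\text{and}\qquad\lim_{n\to\infty}\frac{R_n(1)}n\le\eta.$$

*Proof.* Let $q^*$ maximize $(1-s)v(s)$ on $[\eta,1]$. Every $\eta$-modification is at most $v(\eta)$ on $[0,\eta)$. Hence $(1-q^*)v(q^*)\ge\bar M-\eta$.

**The modification.** Choose $W$ so large that Lemma 4 applies and $e^{2A/(W-2)}\le1+\eta$. Put $\ell=\min(\eta,v(\eta))/W$. Take a barrier $a\ge1$ of $g$, at some horizon $k_0$, with height at least $\ell^{-2}$. For $0<\kappa\le\kappa_0:=\eta/(2a)$, define
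$$u_\kappa(s)=\begin{cases}\ell\,g(s/\kappa)&\text{if }s<\eta,\\ v(s)&\text{if }s\ge\eta.\end{cases}$$

On $[0,\eta]$, the solution of (1) for $u_\kappa$ is $\ell\kappa R_k^g(q/\kappa)$, where $R_k^g$ is the solution for $g$. So, with $H=1$, the point $\kappa a$ is a barrier of $u_\kappa$ at horizon $k_0$, of height at least $1/\ell$.

Let $a_k(\kappa)$ be the later barriers. Since $u_\kappa(\kappa a)=\ell W$, (6) gives $J_k\ge(k-k_0)\ell(W-2)$. Then (5) gives
$$\frac{a_{k+1}(\kappa)}{a_k(\kappa)}\le1+\frac2{(W-2)k}\qquad(k\ge2k_0).\tag{14}$$

**Choosing $\kappa$.** Fix $m\ge2k_0$ so large that $a_m(\kappa_0)\ge q^*$. By (5),
$$\kappa a\le a_m(\kappa)\le\kappa a(1+\ell)^{m}.$$
In particular, $a_m(\kappa)\to0$ as $\kappa\to0$.

The function $a_m$ is continuous. To see this, suppose that $\kappa_j\to\kappa>0$ and $a_m(\kappa_j)\to a'$. By Lemma 1(d), the identity in Definition 2 holds for $u_\kappa$ on $[0,a']$. Limits of subgradients are subgradients, so the slope still jumps by at least $1$ at $a'$. By uniqueness of the barrier, $a'=a_m(\kappa)$.

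We can therefore choose $\kappa$ with $a_m(\kappa)=q^*$.

**The revenue.** Let $m\le n\le Am$. By (14), $a_n\le q^*e^{2A/(W-2)}\le q^*+\eta$. By (5), $R_n'(a_n)\ge(n-m)v(q^*)$. If $q^*+\eta\le1$, convexity gives
$$R_n(1)\ge(1-q^*-\eta)(n-m)v(q^*)\ge(n-m)(\bar M-2\eta).$$
Otherwise $\bar M-2\eta<0$, and the bound is trivial.

Finally, $a_n\ge1$ for all large $n$. From then on $R_{n+1}(1)=R_n(1)+\ell$, so $R_n(1)/n\to\ell\le\eta$. ∎

We can now prove the main result.

**Theorem 3.** *Let $F$ be an atomless distribution on $[0,1]$, and let $0<\varepsilon<1$.*

*(a) For every sufficiently large $n$, there is an atomless $\varepsilon$-modification $G$ of $F$ with*
$$\mathrm{Rev}_n(G)\ge(1-\varepsilon)\,n\max\{M(F),M(G)\}.$$

*(b) There is an atomless $\varepsilon$-modification $G$ of $F$, with lowest value $0$, such that*
$$\limsup_{n\to\infty}\frac{\mathrm{Rev}_n(G)}{nM(G)}=1\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\mathrm{Rev}_n(G)}{nM(G)}=0.\tag{15}$$
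*For every $\alpha<1$, the horizons at which this ratio exceeds $\alpha$ have upper density $1$. If $F=U[0,1]$, then $G$ can be chosen to have a continuous positive density on $(0,1]$.*

*(c) The atomless distributions satisfying (15) contain a dense $G_\delta$ subset of all distributions on $[0,1]$, in the weak topology.*

*Proof.* We first note how to remove atoms. Let $u$ be an $\eta$-modification of an atomless profile $v$. We can approximate $u$ in $L^1$ by $\eta$-modifications that rise continuously and strictly from $0$ to $v(\eta)$ on $[0,\eta]$. These are atomless. If $v$ has a continuous positive derivative on $(0,1)$, they can be chosen to have one too.

By Lemma 1(d), a close enough approximation preserves any finite set of strict inequalities among the numbers $R_n(1)$. This includes the monopoly revenue $R_1(1)$. We call this step *smoothing*. After smoothing, Theorem 1 identifies $R_n(1)$ with the revenue of every PBE.

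(a) Apply Lemma 5 with $\eta=\varepsilon M(F)/8$, $A=4/\varepsilon$ and $m=\lceil\varepsilon n/4\rceil$. For large $n$ it gives
$$R_n(1)\ge(1-\varepsilon/2)(1-\varepsilon/4)\,n\bar M>(1-\varepsilon)\,n\bar M.$$
Smoothing gives $G$, and $\bar M\ge\max\{M(F),M(G)\}$.

(b) For $j\ge2$, let $O_j$ be the set of distributions for which there are integers $m\ge1$ and $n'\ge j$ with
$$\frac{R_n(1)}n>R_1(1)-\frac2j\quad\text{for all }jm\le n\le j^2m,\qquad\text{and}\qquad\frac{R_{n'}(1)}{n'}<\frac1j.$$
This set is open by Lemma 1(d). By Lemma 5 with $A=j^2$, followed by smoothing, every atomless distribution has an atomless $\eta$-modification in $O_j$ for each $\eta<1/(2j)$.

Let $v_1$ be the profile of $F$, and let $\eta_1=\varepsilon$. Given $v_{j-1}$, choose $\eta_j<\min\{\eta_{j-1},1/(2j)\}$ so small that all its $\eta_j$-modifications remain in $O_2,\dots,O_{j-1}$. Let $v_j\in O_j$ be an atomless $\eta_j$-modification of $v_{j-1}$.

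The sequence $v_j$ is eventually constant on each interval $[s,\infty)$ with $s>0$. Extend its limit to $0$ by right-continuity, and let $G$ be the corresponding distribution. Then $G$ is atomless, and it is an $\eta_{j+1}$-modification of $v_j$ for every $j$. So $G$ lies in every $O_j$.

Since $0\le\mathrm{Rev}_n(G)\le nM(G)$ and $M(G)>0$, this gives (15). The intervals $[jm,j^2m]$ give the upper density statement. By Lemma 1(a), $\mathrm{Rev}_n(G)/n$ is at least the lowest value of $G$, so that value is $0$.

If $F=U[0,1]$, choose every $v_j$ to have a continuous positive derivative on $(0,1)$. The limit has one too, and it equals the identity on $[\varepsilon,1]$. Hence $G$ has a continuous positive density on $(0,1]$.

(c) The atomless distributions form a dense $G_\delta$ set. Each $O_j$ is open, and it is dense by the argument in (b). The space of distributions on $[0,1]$ is compact and metrizable, so Baire's theorem applies. As in (b), every atomless member of $\bigcap_jO_j$ satisfies (15). ∎

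**Remark 2.** By Lemma 1(b), the ratio in (15) changes by $O(1/n)$ from one horizon to the next. So for the distributions in (b) and (c), every number in $[0,1]$ is a limit point of that ratio.

## 6 Directions for further research

Is there a fixed atomless distribution with lowest value $0$ for which $\mathrm{Rev}_n(F)/(nM(F))$ converges to $1$? Our barriers always pass the monopoly price eventually, so they do not settle this.

Our construction also uses a lower tail that is irregular at many scales. It would be interesting to know how fast revenue can grow when the density is smooth and positive on all of $[0,1]$. Finally, Theorem 2 and the uniform example place $\inf_F\mathrm{Rev}_n(F)/(\sqrt n\,M(F))$ asymptotically between $\sqrt{2/\pi}$ and $2\sqrt2$. We do not know the sharp constant.
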